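# Metric-Induced Divergence of Shadow Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow manifold Hamiltonian Monte Carlo raises acceptance rates by targeting a truncation of a formal series that the generalized leapfrog integrator conserves. Truncations exist at every even order, and have been expected to diverge as the order grows. We prove this for analytic targets and metrics, under a condition on the metric alone: it suffices that its inverse has a transversal pole somewhere in complex space. The $k$-th coefficient then has size $(2k)!$ up to exponential factors, even for a Gaussian target. Optimized over all orders, the mean one-step rejection probability on a ball is $\exp(-\Theta(1/h))$, for small step sizes $h$ outside a sparse set. The results cover every non-constant rational metric on the line, the Fisher metrics of the banana-shaped density and of Bayesian logistic regression with an intercept, and the SoftAbs metric of Neal's funnel.

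## 1 Introduction

Shadow Hamiltonians entered Hamiltonian Monte Carlo (HMC) through molecular simulation (Izaguirre & Hampton, 2004), and were later adapted to Bayesian inference (Radivojević & Akhmatskaya, 2019). A symplectic integrator conserves such a function more accurately than the true energy. Using it in the Metropolis test therefore prevents most rejections, and importance weights remove the bias.

Van der Heide et al. (2021) brought this idea to the Riemannian manifold HMC (RMHMC) of Girolami & Calderhead (2011). Their sampler, SMHMC, uses a fourth-order shadow Hamiltonian of the implicit generalized leapfrog integrator. They also establish shadow Hamiltonians $\mathcal H^{[2k]}$ of every even order, and anticipate, without proof, divergence as $k\to\infty$. This question determines how far the construction can be pushed, since a convergent series would be conserved exactly.

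The general theory provides upper bounds. For analytic systems, the coefficients grow at most factorially, and the best truncation has error at most $e^{-c/h}$ (Benettin & Giorgilli, 1994; Hairer & Lubich, 1997). Moan & Niesen (2014) study this error numerically. Lower bounds are known for quadrature problems (Hairer et al., 2006, IX.7), for generic rapid forcing (Fiedler & Scheurle, 1996), and for particular explicit maps (Gelfreich, 1999; Gelfreich & Sauzin, 2001). We know of none for the generalized leapfrog integrator with the metrics used in statistics.

Our approach is to magnify a complex singularity of the metric until the target disappears. What remains is a map of one complex variable, and we must show that it is not the time-one map of an analytic flow. For meromorphic maps tangent to the identity, this question was settled by Szekeres (1964) and Baker (1964). Their theorems do not apply here, because an implicit integrator produces a multivalued algebraic map, and some such maps, like $v/\sqrt{1-v^2}$, do come from flows. We show instead that the implicit equations create a branch point that later steps cannot remove.

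This last idea is related to the singularity confinement test of Grammaticos et al. (1991). Rescaling at a complex singularity is standard in the study of separatrix splitting, and Pérez-Marco (2003) used potential theory to spread divergence from one example to many.

**Contributions.** For analytic targets and metrics in any fixed dimension, we obtain the following.

I. A condition on the metric is given under which the shadow series diverges factorially, almost everywhere and for every target.

II. Under this condition, we bound the mean one-step rejection probability below by $e^{-C/h}$, simultaneously for all orders, for small $h$ outside a sparse set. This matches the known upper bound up to the constant in the exponent.

III. For the Hamiltonians $\theta^mp^2/2$ with $m\in\mathbb Z$, we prove that the series converges if and only if $m\in\{0,2\}$.

IV. The condition is verified for the three test problems of van der Heide et al. (2021) with their standard metrics, assuming an intercept in the regression.

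## 2 Riemannian Manifold Hamiltonian Monte Carlo

### 2.1 The Basic Setup

Let the target density on $\mathbb R^d$ be proportional to $e^{-U}$, and let $G$ be a Riemannian metric with inverse $A=G^{-1}$. **Throughout, $U$ and $G$ are real-analytic.** With $z=(\theta,p)$, the Hamiltonian is

$$H(z)=U(\theta)+\tfrac12\log\big((2\pi)^d\det G(\theta)\big)+K(z),\qquad K(z)=\tfrac12p^\top A(\theta)p .$$

One generalized leapfrog step $\Phi_h(\theta,p)=(\hat\theta,\hat p)$ solves

$$
\begin{cases}
q=p-\frac h2\nabla_\theta H(\theta,q),\\
\hat\theta=\theta+\frac h2\big[\nabla_pH(\theta,q)+\nabla_pH(\hat\theta,q)\big],\\
\hat p=q-\frac h2\nabla_\theta H(\hat\theta,q).
\end{cases}\tag{1}
$$

On a bounded set and for small $h$, we take the solution near $z$, which is the one found by fixed point iteration. It is holomorphic in $(z,h)$, preserves volume, and becomes an involution when followed by a momentum flip.

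### 2.2 Shadow Hamiltonians

As a formal power series in $h$, the map $\Phi_h$ is the time-$h$ flow of the *shadow series* $\sum_{k\ge0}h^{2k}H_k$, where $H_0=H$. The coefficients are unique up to additive constants. We write

$$\mathcal H^{[2k]}=\sum_{j<k}h^{2j}H_j,\qquad E_k(z,h)=\mathcal H^{[2k]}(\Phi_hz)-\mathcal H^{[2k]}(z).$$

The case $k=2$ is the function used in SMHMC. Since the full series is formally conserved,

$$E_k=-h^{2k+1}D_k+\mathcal O(h^{2k+2}),\qquad D_k:=\{H_k,H\},\tag{2}$$

where $\{f,g\}=\nabla_\theta f\cdot\nabla_pg-\nabla_pf\cdot\nabla_\theta g$.

A *contraction of order $n$* is a universal linear combination of products of $n$ derivatives of $H$, in which $n-1$ derivatives in $\theta$ are summed against $n-1$ derivatives in $p$. We write $P[H]$ for its value on $H$. Contractions are invariant under linear changes of $\theta$, with the dual change of $p$. We use three standard properties (Hairer et al., 2006, IX.7, IX.8 and IX.10).

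**1. Structure:** $H_k$ can be taken to be a contraction of order $2k+1$. Thus $D_k$ is a contraction of order $2k+2$, and each Taylor coefficient of $E_k$ in $h$ is a contraction.

**2. Factorial upper bound:** On each compact subset of a complex domain where $H$ is holomorphic, $|\nabla H_k|\le C^k(2k)!$ for some $C$ and all $k\ge1$.

**3. Optimal truncation:** On each bounded real set, $\inf_k\sup_z|E_k(z,h)|\le e^{-c/h}$ for some $c>0$ and all small $h>0$.

## 3 Divergence of the Shadow Series

### 3.1 Obstructed Metrics

A metric that is positive definite on $\mathbb R^d$ may degenerate at complex points. Transposes and dot products below involve no conjugation.

**Definition.** The metric $G$ is *obstructed* if one of the following holds.

(a) The matrix $A$ continues analytically, along some path from $\mathbb R^d$, into a ball about a point $\theta_*\in\mathbb C^d$, on which it has the form $A=\delta^mQ$. Here $m\in\mathbb Z\setminus\{0,2\}$, the scalar $\delta$ and the matrix $Q$ are holomorphic, and at $\theta_*$,

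$$\delta=0,\qquad \nabla\delta^\top Q\,\nabla\delta\ne0.\tag{3}$$

(b) $d=1$ and $A$ is a polynomial of degree $m\geq3$.

When $m<0$, we call (a) a *transversal pole*. There is a convenient test for one. Suppose that $G$ continues holomorphically to $\theta_*$, and that for some vector $u$,

$$\ker G(\theta_*)=\mathbb Cu,\qquad u^\top\big(\partial_uG(\theta_*)\big)u\ne0.\tag{4}$$

Take $\delta=\det G$ and $Q=\operatorname{adj}G$. At $\theta_*$ we have $Q=c\,uu^\top$ with $c\neq0$, and $\partial_u\delta=c\,u^\top(\partial_uG)u$. So (a) holds with $m=-1$.

*Every non-constant rational metric on $\mathbb R$ is obstructed.* Indeed, in one dimension every pole of $A$ is transversal. If there is no pole, then $A$ is a positive polynomial. Either it has degree two and its zeros are simple, or (b) applies.

### 3.2 Growth of the Coefficients and Rejection Rates

**Theorem 1.** *Let $G$ be an obstructed analytic metric, and let $U$ be any analytic potential.*

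*(i) For every ball $B\subset\mathbb R^{2d}$ and $\varepsilon>0$, there are $c,C>0$ such that, for each sufficiently large $k$,*

$$c^k(2k)!\le|D_k|\le C^k(2k)!$$

*holds on $B$ outside a set of measure at most $\varepsilon$, which may depend on $k$.*

*(ii) For almost every pair $(z,z')$,*

$$0<\limsup_{k\to\infty}\left(\frac{|H_k(z)-H_k(z')|}{(2k)!}\right)^{1/k}<\infty .$$

*For these pairs, $\mathcal H^{[2k]}(z)-\mathcal H^{[2k]}(z')$ is unbounded in $k$ for every $h\ne0$.*

Part (ii) concerns ratios of the shadow density, so no choice of normalizing constants removes the divergence. Part (i) holds for all large $k$, and not merely along a subsequence. This allows us to rule out a fortunate choice of order.

Fix a ball $B\subset\mathbb R^{2d}$ centred at a point $(\theta_0,0)$. The mean rejection probability of one step started in $B$ is

$$r_k(h)=\frac1{|B|}\int_B\Big(1-\min\big\{1,e^{-E_k(z,h)}\big\}\Big)\,dz .$$

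**Theorem 2.** *Under the assumptions of Theorem 1, fix any $\nu\ge3$. There are $c,C,h_0>0$ and a set $\mathcal N$ of step sizes, with $|\mathcal N\cap(0,h)|\le Ch^\nu$ for all $h>0$, such that*

$$e^{-C/h}\le\inf_{k\ge1}r_k(h)\le e^{-c/h}\qquad\text{for all }h\in(0,h_0)\setminus\mathcal N .$$

The upper bound is Property 3, and the lower bound is new. The lower bound persists for any fixed initial density that is bounded below on $B$, such as the one proportional to $e^{-H}$. If the number of steps is uniform on $\{1,\dots,L\}$, as in SMHMC, it loses at most a factor of $L$. The theorem concerns the truncations themselves, without a tail correction.

### 3.3 Power-Law Metrics

Both theorems rest on the model $H=\theta^mp^2/2$, for $\theta>0$. When $m=0$, the integrator is exact. Otherwise, Property 1 gives

$$H_k=c_k\,\theta^mp^2\,(m\theta^{m-1}p)^{2k}\tag{5}$$

for real numbers $c_k$ depending on $m$, with $c_0=1/2$.

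**Theorem 3.** *For $m\in\mathbb Z$, the shadow series of $\theta^mp^2/2$ has a positive radius of convergence at points with $p\neq0$ if and only if $m\in\{0,2\}$. For every other $m$, there are $C>0$ and an integer $n\ge1$ such that*

$$|c_k|\sim C\,(2k-1)!\left(\frac{m-2}{4\pi nm}\right)^{2k}\qquad(k\to\infty).$$

The three theorems are proved in the supplementary material below.

On other manifolds, a non-constant metric need not cause divergence, even for a non-Gaussian target. On $\mathbb R\times\mathbb T^n$ with $n\ge2$, take $A=\operatorname{diag}(1,(1+\theta^2)I_n)$ and the Student potential $U=\frac n2\log(1+\theta^2)$. Up to a constant,

$$H=\tfrac12p^2+\tfrac12(1+\theta^2)|\eta|^2,$$

where $\eta$ is the momentum on the torus. In every contraction $\eta$ acts as a parameter. The series is therefore that of a harmonic oscillator, and converges for $h|\eta|<2$.

## 4 Examples

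We now verify (4) for the test problems of van der Heide et al. (2021). Each metric is holomorphic on $\mathbb C^d$ outside an analytic hypersurface, so the required continuation exists.

### 4.1 Banana-shaped Density

For $n$ observations from $\mathcal N(\theta_1+\theta_2^2,\sigma_y^2)$ and prior variance $\sigma_\theta^2$, the prior-adapted Fisher metric is

$$G=\sigma_\theta^{-2}I+n\sigma_y^{-2}uu^\top,\qquad u=(1,2\theta_2)^\top .$$

Choose $\theta_2$ with $1+4\theta_2^2=-\sigma_y^2/(n\sigma_\theta^2)$. The kernel of $G$ is then $\mathbb Cu$, and $u^\top(\partial_uG)u=-16\theta_2^2/\sigma_\theta^2\ne0$.

### 4.2 Bayesian Logistic Regression

With covariates $x_i$ and prior variance $\alpha$, the metric is

$$G=\alpha^{-1}I+\sum_is(x_i\cdot\theta)\,x_ix_i^\top,\qquad s(t)=\frac1{4\cosh^2(t/2)} .$$

Assume that the model has an intercept, so that covariates are non-zero and parallel covariates are equal. Let $N$ of them equal $x_1$. Choose a real vector $e\perp x_1$ that is orthogonal to none of the others. As $t\to\infty$, locally uniformly away from the poles,

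$$G(\theta+te)\to\alpha^{-1}I+Ns(x_1\cdot\theta)x_1x_1^\top .$$

Where $\cosh^2(x_1\cdot\theta/2)=-\alpha N|x_1|^2/4$, the limit has kernel $\mathbb Cx_1$, and $s'\ne0$. So the limit satisfies (4). By Hurwitz's theorem, (3) holds for $G(\cdot+te)$ at a nearby point once $t$ is large. Hence $G$ is obstructed for every such dataset.

### 4.3 Neal's Funnel Density

The funnel (Neal, 2003) has $U(x,w)=w^2/18+nw/2+e^{-w}\,x\cdot x/2$ for $x\in\mathbb R^n$. The SoftAbs metric (Betancourt, 2013) is $G=\varrho(\nabla^2U)$, with $\varrho(t)=t\coth(\alpha t)$ and $\alpha>0$. The function $\varrho$ has a simple zero at $\mu=i\pi/(2\alpha)$, and all of its zeros and poles are imaginary.

Take $b=e^{-w}$ real and large, and $x=re_1$ with

$$r^2=-\frac{2(\mu-1/9)(b-\mu)}{b(b+\mu)} .$$

Then $\nabla^2U$ has the eigenvalue $\mu$, with eigenvector $u=(\beta re_1,1)$, where $\beta=b/(b-\mu)$. Its other eigenvalues are $b+\mathcal O(1)$, so $\ker G=\mathbb Cu$. Differentiating the resolvent formula for $\varrho(\nabla^2U)$ gives

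$$u^\top(\partial_uG)u=\varrho'(\mu)\,\partial_u^3U=\varrho'(\mu)\,br^2\big(-\tfrac12+3\beta-3\beta^2\big).$$

This is non-zero for large $b$, since $\beta\to1$.

## 5 Conclusion

For obstructed metrics and analytic targets, raising the order of the shadow Hamiltonian cannot make SMHMC rejection-free at typical small step sizes. The best attainable one-step rejection rate is $\exp(-\Theta(1/h))$, and the metric alone is enough to impose this limit.

Our constants are not explicit and depend on the problem, including its dimension. We have not shown that the set $\mathcal N$ can be removed. The theorems also leave open unobstructed metrics, and modified energies that are not truncations of the shadow series.

## References

Baker, I. N. Fractional iteration near a fixpoint of multiplier 1. *J. Austral. Math. Soc.*, 4, 1964.

Benettin, G. and Giorgilli, A. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.*, 74, 1994.

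Betancourt, M. A general metric for Riemannian manifold Hamiltonian Monte Carlo. In *Geometric Science of Information*, 2013.

Écalle, J. *Les fonctions résurgentes, Tome II*. Publ. Math. d'Orsay, 1981.

Fiedler, B. and Scheurle, J. Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Mem. Amer. Math. Soc.*, 119, 1996.

Gelfreich, V. A proof of the exponentially small transversality of the separatrices for the standard map. *Comm. Math. Phys.*, 201, 1999.

Gelfreich, V. and Sauzin, D. Borel summation and splitting of separatrices for the Hénon map. *Ann. Inst. Fourier*, 51, 2001.

Girolami, M. and Calderhead, B. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *J. R. Stat. Soc. B*, 73, 2011.

Grammaticos, B., Ramani, A., and Papageorgiou, V. Do integrable mappings have the Painlevé property? *Phys. Rev. Lett.*, 67, 1991.

Hairer, E. and Lubich, C. The life-span of backward error analysis for numerical integrators. *Numer. Math.*, 76, 1997.

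Hairer, E., Lubich, C., and Wanner, G. *Geometric Numerical Integration*. Springer, 2nd edition, 2006.

Izaguirre, J. and Hampton, S. Shadow hybrid Monte Carlo: An efficient propagator in phase space of macromolecules. *J. Comput. Phys.*, 200, 2004.

Moan, P. C. and Niesen, J. On an asymptotic method for computing the modified energy for symplectic methods. *Discrete Contin. Dyn. Syst.*, 34, 2014.

Neal, R. M. Slice sampling. *Ann. Statist.*, 31, 2003.

Pérez-Marco, R. Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.*, 157, 2003.

Radivojević, T. and Akhmatskaya, E. Modified Hamiltonian Monte Carlo for Bayesian inference. *Stat. Comput.*, 2019.

Szekeres, G. Fractional iteration of entire and rational functions. *J. Austral. Math. Soc.*, 4, 1964.

van der Heide, C., Hodgkinson, L., Roosta, F., and Kroese, D. P. Shadow manifold Hamiltonian Monte Carlo. In *AISTATS*, PMLR 130, 2021.

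Vessella, S. A continuous dependence result in the analytic continuation problem. *Forum Math.*, 11, 1999.

Voronin, S. M. Analytic classification of germs of conformal mappings $(\mathbb C,0)\to(\mathbb C,0)$ with identity linear part. *Funct. Anal. Appl.*, 15, 1981.

---

# Supplementary Material

## A Proof of Theorem 3

### A.1 Reduction to One Variable

Let $m\ne0$, and put $\lambda=1/m$, $\kappa=1-\lambda$ and $\gamma=\frac12-\lambda$. For a step (1) of the model, define

$$v=hm\theta^{m-1}p,\quad X=(\hat\theta/\theta)^m,\quad W=\tfrac h2m\theta^{m-1}q,\quad Y=\tfrac h2m\hat\theta^{m-1}q .$$

The position update gives

$$W=\frac{X^\lambda-1}{\lambda(1+X)},\qquad Y=X^\kappa W=-W(1/X),\qquad 1+\lambda W=X^\lambda(1-\lambda Y).\tag{6}$$

We regard $W$ and $Y$ as functions on $\mathbb C\setminus(-\infty,0]$, using principal powers. The momentum updates give the old and new values of $v$ as

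$$v=\varphi(X):=(1+W)^2-1,\qquad \hat v=\psi(X):=1-(1-Y)^2=-\varphi(1/X).$$

From (6), $W'=X^{\lambda-1}(1-Y)/(1+X)$ and $Y'=X^{-\lambda}(1+W)/(1+X)$. Therefore

$$\varphi'=\frac{2X^{\lambda-1}(1+W)(1-Y)}{1+X},\qquad \psi'=X^{2\gamma}\varphi' .\tag{7}$$

Near $X=1$, the step is thus the germ $f=\psi\circ\varphi^{-1}$. It satisfies $f(v)=v+\gamma v^2+\cdots$ and $f^{-1}(v)=-f(-v)$.

By (5), the shadow series equals $\theta^{2-m}F(v)/(mh)^2$, where $F(v)=\sum_kc_kv^{2k+2}$. The bracket of $v$ with this series is $2\gamma F(v)/h$. Hence $f$ is the formal time-one map of

$$dv/ds=2\gamma F(v).\tag{8}$$

If $m=2$, then $v$ is conserved, and the equation for $\theta$ gives $F'(v)=2\log(\hat\theta/\theta)=\log\varphi^{-1}(v)$. So $F$ converges.

Now let $m\ne2$. Since $F$ is even, $1/F$ has no residue. The series $\hat\tau=\int dv/(2\gamma F)$ can therefore be taken odd, with $\hat\tau=-1/(\gamma v)+\mathcal O(v)$. By (8), $\hat\tau\circ f=\hat\tau+1$.

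**Suppose, for a contradiction, that $F$ converges.** Then $v(s)=\hat\tau^{-1}(s)$ and $X(s)=\varphi^{-1}(v(s))$ are holomorphic for $|s|>R$, with $R$ large. They are real on the real axis, and

$$X(s)=1-\frac1{\gamma s}+\mathcal O(s^{-2}),\qquad \varphi(X(s+1))=\psi(X(s)).\tag{9}$$

Sections A.2 and A.3 exclude this when $m\le-1$ or $m\ge3$. In those sections $-1\le\lambda<\frac12$, so $\gamma>0$ and $|\lambda|<\kappa$. Section A.4 treats $m=1$.

### A.2 A Region Without Critical Points

On $(0,\infty)$, the function $(1+X)(1+W)=1+X+(X^\lambda-1)/\lambda$ has positive derivative and a single zero $X_-\in(0,1)$. So $1-Y$ has a single zero there, at $X_+=1/X_-$.

By (7), $\varphi'$ and $\psi'$ are positive on $(X_-,X_+)$. Both $\varphi$ and $\psi$ have a non-degenerate minimum at $X_-$ and a non-degenerate maximum at $X_+$. They vanish at $1$, and $\psi'>\varphi'$ on $(1,X_+)$. Consequently,

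$$-1=\varphi(X_-)<\psi(X_-)<0<\varphi(X_+)<\psi(X_+)=1 .\tag{10}$$

Define the open set

$$\Lambda=\{X:\operatorname{Im}X>0,\ \operatorname{Im}W>0,\ \operatorname{Im}Y>0\}.$$

The reflection $X\mapsto1/\bar X$ sends $(W,Y)$ to $(-\bar Y,-\bar W)$, and so preserves $\Lambda$.

**Lemma 1.** *Suppose that $\operatorname{Im}X>0$, $\operatorname{Im}W\ge0$ and $\operatorname{Im}Y\ge0$. Then $\operatorname{Re}W>-1$ and $\operatorname{Re}Y<1$. If $\varphi(X)$ is real, it is positive. If $\psi(X)$ is real, it is negative.*

*Proof.* Let $\beta=\arg X\in(0,\pi)$ and $g=(X^\lambda-1)/\lambda$. Both $g$ and $X^{-\lambda}g$ lie in the upper half-plane. So $\omega=\arg g-\arg(1+X)\in(-\pi,\pi)$ is an argument of $W$, and

$$\omega+\kappa\beta=\arg(X^{-\lambda}g)+\big(\beta-\arg(1+X)\big)\in(0,2\pi)$$

is an argument of $Y$. The hypotheses give

$$0\le\omega\le\pi-\kappa\beta .\tag{11}$$

Suppose that $W=-a+ib$ with $a\ge1$. By (11), $\kappa\beta<\pi/2$ and $b\ge a\tan\kappa\beta$. In particular, $1+\lambda W=(X+X^\lambda)/(1+X)\neq0$.

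By (6), the numbers $1+\lambda W$ and $(1-\lambda Y)^{-1}$ have product $X^\lambda$. Both lie in the closed upper half-plane if $\lambda>0$, and in the closed lower half-plane if $\lambda<0$. Hence $|\arg(1+\lambda W)|\le|\lambda|\beta<\pi/2$, which gives

$$b\le(1-\lambda a)\frac{\tan\lambda\beta}{\lambda}.$$

Combining the two bounds on $b$, and using $\kappa+\lambda=1$,

$$a\le\frac{\sin\lambda\beta\,\cos\kappa\beta}{\lambda\sin\beta}=\frac1{1-2\gamma}\left(1-\frac{\sin2\gamma\beta}{\sin\beta}\right)<1 .$$

The last inequality holds because $\sin x/x$ is strictly decreasing on $(0,\pi)$, and $2\gamma\beta=(\kappa-\lambda)\beta<\pi$. This contradiction proves that $\operatorname{Re}W>-1$.

Since $\operatorname{Im}\varphi=2(1+\operatorname{Re}W)\operatorname{Im}W$, a real value of $\varphi$ forces $W$ to be real. Then $W>0$ by (11), so $\varphi>0$. The statements about $Y$ and $\psi$ follow by reflection. ∎

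In particular, $\varphi$ and $\psi$ map $\Lambda$ into the upper half-plane.

**Lemma 2.** *Every limit point of $\Lambda$ in $\mathbb R\cup\{\infty\}$ lies in $[X_-,X_+]$, except possibly $-1$ when $\lambda>0$.*

*Proof.* At a positive limit point, Lemma 1 gives $1+W\ge0$ and $1-Y\ge0$, so the point lies in $[X_-,X_+]$.

Suppose that $X\to0$ in $\Lambda$. If $\lambda>0$, then $W\to-1/\lambda<-1$. If $\lambda<0$, then $W\sim X^\lambda/\lambda$ and $\omega=\pi+\lambda\beta+o(1)$, so (11) forces $\beta\to0$ and $\operatorname{Re}W\to-\infty$. Both cases contradict Lemma 1. Reflection excludes $\infty$.

If $\lambda<0$, then (11) gives $\beta\le\pi/\kappa<\pi$, which excludes the negative axis. If $\lambda>0$, the boundary value of $\operatorname{Im}W$ at $-r$ is $r^\lambda\sin(\pi\lambda)/(\lambda(1-r))$. This is negative for $r>1$, and reflection excludes $r<1$. ∎

### A.3 The Branch Point Cannot Be Removed

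After increasing $R$, we have $X(s)\in\Lambda$ whenever $|s|>R$ and $\operatorname{Im}s>0$. This is because $X$, $W$ and $Y$ are real holomorphic functions of $1/s$ with negative derivative at $0$.

Let $\eta\ge0$ be the infimum of those $y>0$ for which $X(s)$ extends holomorphically to $\{\operatorname{Im}s>y\}$ with values in $\Lambda$. The functional equation in (9) holds on $\{\operatorname{Im}s>\eta\}$. We continue to write $v(s)=\varphi(X(s))$.

**Step 1: boundary values.** We first show that the values $X(s)$ stay away from $-1$. Otherwise $\lambda>0$ and $X(s_n)\to-1$ along some sequence. Then $v(s_n)\to\infty$, and

$$\frac{v(s_n+1)}{v(s_n)}\sim-\frac{Y^2}{W^2}=-X^{2\kappa}\to e^{2\pi i\gamma}.$$

By Lemma 2, $\varphi$ is bounded on $\Lambda$ away from $-1$, so $X(s_n+1)\to-1$ as well. Repeating this, $\arg v(s_n+j)\in(0,\pi)$ increases by $2\pi\gamma+o(1)$ at each of any fixed number of steps. This is impossible, as $2\pi\gamma\in(0,\pi)$.

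The closure $\Gamma$ of the range of $X$ is therefore a compact subset of $\{\operatorname{Im}X>0\}\cup[X_-,X_+]$. By Lemma 1 and (7), the only possible critical points of $\varphi$ or $\psi$ in $\Gamma$ are $X_\pm$.

Let $\operatorname{Im}s=\eta$. If $X$ has a limit at $s-1$, then its cluster set at $s$ is connected and lies in a finite fibre of $\varphi|_\Gamma$. So it has a limit at $s$. By induction from the far left, $X$ extends continuously to the line $\operatorname{Im}s=\eta$. Moreover, if $X$ is holomorphic at $s-1$ and $X(s)\ne X_\pm$, then it is holomorphic at $s$.

**Step 2: real values persist.** On this line, Lemma 1 and (10) give three implications.

- (α) If $X(s)\in[X_-,1]$, then $X(s+1)\in(X_-,1]$. Indeed, $\varphi(X(s+1))=\psi(X(s))\in(-1,0]$, which forces $X(s+1)$ to be real.
- (β) If $X(s)\in[1,X_+]$, then likewise $X(s-1)\in[1,X_+)$.
- (γ) If $X(s)$ is neither real nor in $\Lambda$, then $X(s-1)$ or $X(s+1)$ is real. Indeed, $W$ or $Y$ is real at $X(s)$. In the first case $\psi(X(s-1))>0$, and in the second $\varphi(X(s+1))<0$.

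**Step 3: $\eta=0$.** Suppose that $\eta>0$. For $s$ on the line, $X(s+j)$ is non-real when $|j|$ is large. By (α) and (β), no value on the line is real. By (γ), all of the values lie in $\Lambda$.

Step 1 now shows that $X$ is holomorphic at every point of the line. Since $\Lambda$ is open and only a compact part of the line meets $\{|s|\le R\}$, we can lower $\eta$. This contradicts its definition.

**Step 4: a branch point is created.** Let $s_1$ be the supremum of the real $s$ for which $X$ takes values in $(1,X_+)$ on $(-\infty,s)$. It is finite, since $X<1$ far to the right. By (9) and induction, $X$ is holomorphic with $X'>0$ on $(-\infty,s_1)$.

If $X(s_1)<X_+$, then $X$ is holomorphic at $s_1$, and hence real on both sides of it. This contradicts the choice of $s_1$. So $X(s_1)=X_+$, while $v(s)=\psi(X(s-1))$ is holomorphic at $s_1$ with $v'(s_1)>0$.

Say that $v$ has *type $c$* at a real point $t$ if, as $\sigma\to0$ in the upper half-plane,

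$$v(t+\sigma)=v(t)+a\big(\sigma+c\,\sigma^{3/2}+\mathcal O(\sigma^2)\big),\qquad a\ne0,$$

with the principal power. Composition with a local biholomorphism preserves the type. Hence the types at $t$ and $t+1$ agree whenever $X(t)\ne X_\pm$.

Since $\varphi''(X_+)<0<v'(s_1)$, we have $X(s_1+\sigma)=X_++b\,\sigma^{1/2}+\mathcal O(\sigma)$ with $b^2<0$. By (7),

$$v'(s+1)=X(s)^{2\gamma}\,v'(s).\tag{12}$$

Integrating, the type at $s_1+1$ is $c_*=4\gamma b/(3X_+)$. **This number is non-zero and purely imaginary.**

**Step 5: only a real type can be removed.** Let $t$ be the first of $s_1+1,s_1+2,\dots$ at which $X$ is real. It exists because $X$ is real far to the right. The type at $t$ is $c_*$.

If $X(t)\in[1,X_+]$, then (β) gives $X(t-1)\in[1,X_+)$. This contradicts either $X(s_1)=X_+$ or the choice of $t$. So $X(t)\in[X_-,1)$, and (α) gives $X(t+j)\in(X_-,1]$ for all $j\ge1$. Pulling back from the far right, $v$ is holomorphic at $t+1$ with $v'(t+1)>0$.

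If $X(t)\ne X_-$, then the type at $t$ is $0$. If $X(t)=X_-$, then $\psi''(X_-)>0$ gives $X(t+\sigma)=X_-+b'\sigma^{1/2}+\mathcal O(\sigma)$ with $b'$ real, and (12) shows that the type at $t$ is real. Neither can equal $c_*$. Hence $F$ diverges.

### A.4 The Case $m=1$

Here $Y=W$. By (9), the non-constant function $Z(s)=1+W(X(s))$ is holomorphic near $\infty$ and satisfies

$$Z(s+1)^2+(2-Z(s))^2=2.\tag{13}$$

Let $\eta$ be the infimum of the real $y$ for which $Z$ extends holomorphically to $\{\operatorname{Im}s>y\}$. By Liouville's theorem, $\eta$ is finite. As in Step 1, $Z$ extends continuously to the line $\operatorname{Im}s=\eta$. By compactness, this line contains a singular point.

Let $t$ and $t+J$ be the first and last singular points among its integer translates, and put $Z_j=Z(t+j)$. By (13), $Z^2$ is holomorphic at $t$, and $(2-Z)^2$ is holomorphic at $t+J$. A square root of a holomorphic function can be singular only at a zero, so $Z_0=0$ and $Z_J=2$.

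The numbers $Z_j$ are algebraic, and

$$Z_{j+1}^2=-2+4Z_j-Z_j^2,\qquad Z_{j+2}^2=Z_j^2+4(Z_{j+1}-Z_j).$$

Fix a $2$-adic valuation on $\overline{\mathbb Q}$ with $\operatorname{val}2=1$. Starting from $Z_0=0$, the first identity gives $\operatorname{val}Z_j>0$ for all $j\ge0$. The second then gives $\operatorname{val}Z_j>1$ for even $j$, and the first gives $\operatorname{val}Z_j=\frac12$ for odd $j$. So $Z_J\ne2$. This contradiction shows that $F$ diverges.

### A.5 From Divergence to Asymptotics

In the coordinate $\zeta=-1/(\gamma v)$, we have $\hat\tau=\zeta+\mathcal O(1/\zeta)$, and $f$ has the form $\zeta+1+\mathcal O(\zeta^{-2})$. We use the classical description of such germs (Écalle, 1981; Voronin, 1981):

> For large $R$, there are unique holomorphic solutions $\tau_\pm$ of $\tau\circ f=\tau+1$ with asymptotic expansion $\hat\tau$ on $\{|\zeta|\geq R,\ |\arg(\pm\zeta)|<2\pi/3\}$. On the upper overlap, $\tau_+=\tau_-+\sum_{n\ge1}a_ne^{2\pi in\tau_-}$ for some constants $a_n$.

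Since $f^{-1}(v)=-f(-v)$, uniqueness gives $\tau_-(\zeta)=-\tau_+(-\zeta)$. If every $a_n$ vanished, then $\tau_\pm$ would agree on both overlaps, and $\hat\tau$ and $F$ would converge. So there is a least $n$ with $a_n\ne0$.

The functions $T_\pm=1/\tau_\pm'(\zeta)$ have the asymptotic expansion $\sum_k2c_k(\gamma\zeta)^{-2k}$. Their jump $\Delta(y)=(T_+-T_-)(iy)$ is odd in $y$, and

$$\Delta(y)\sim-2\pi in\,a_ne^{-2\pi ny}\qquad(y\to+\infty).$$

Integrate $T_\pm\zeta^{2k-1}/(2\pi i)$ around a large circle, using $T_+$ on the right half and $T_-$ on the left. As the radius grows, the integral tends to $2c_k\gamma^{-2k}$. Deforming each half onto the imaginary axis and the circle $|\zeta|=R$ yields

$$2c_k\gamma^{-2k}=\frac{i^{2k-1}}{\pi}\int_R^\infty\Delta(y)\,y^{2k-1}\,dy+\mathcal O(R^{2k}).$$

The integral is asymptotic to a non-zero multiple of $(2k-1)!\,(2\pi n)^{-2k}$. Since $\gamma=(m-2)/(2m)$, Theorem 3 follows. ∎

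## B Proof of Theorem 1

Let $\Omega_A$ be the connected Riemann domain over $\mathbb C^d$ obtained by continuing $A$ along all possible paths. Let $m$ be the exponent in the definition of an obstructed metric. For a contraction $P$, let $P_m$ denote its value on $\theta^mp^2/2$ at $\theta=p=1$.

**Lemma 3.** *There are a compact set $S\subset\Omega_A\times\mathbb C^d$ and $c>0$ such that every contraction $P$ of order $n$ satisfies $\max_S|P[K]|\ge c^n|P_m|$. Moreover, $P[K]$ is the part of the polynomial $p\mapsto P[H]$ that is homogeneous of degree $n+1$.*

*Proof.* A product of $n$ factors $K$ carrying $n-1$ derivatives in $p$ has degree $n+1$. Replacing a factor by $H-K$, which does not depend on $p$, lowers the degree. This proves the second claim.

In case (a), make a complex linear change of coordinates so that $\nabla\delta(\theta_*)=e_1$. Then $Q_{11}(\theta_*)\ne0$ by (3). As $\epsilon\to0$ in $\mathbb C$,

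$$\epsilon^{-m}K(\theta_*+\epsilon\xi,p)\to\tfrac12\,\xi_1^m\,p^\top Q(\theta_*)p,$$

uniformly near $(\xi,p)=(e_1,e_1)$, and hence with all derivatives. The limit does not depend on $\xi_2,\dots,\xi_d$, so only the first index contributes to a contraction. Therefore

$$\epsilon^{\,n-1-nm}\,P[K](\theta_*+\epsilon e_1,e_1)\to Q_{11}(\theta_*)^n\,P_m .$$

The left side is holomorphic on a punctured disc $0<|\epsilon|\le r$, with $r$ independent of $P$. The singularity at $0$ is removable, and the maximum principle gives the claim with $S=\{(\theta_*+\epsilon e_1,e_1):|\epsilon|=r\}$.

In case (b), let $a$ be the leading coefficient of $A$. Then $P[K](\theta,1)$ is a polynomial in which $\theta^{nm-n+1}$ has coefficient $a^nP_m$. Cauchy's estimate on $|\theta|=1$ finishes the proof. ∎

To return to real points, we use propagation of smallness. Let $\Omega$ be a connected Riemann domain over $\mathbb C^N$ containing a closed ball $B$ of $\mathbb R^N$. Given a compact set $S\subset\Omega$ and $\varepsilon>0$, there are a compact set $S'\subset\Omega$, a constant $C$ and $\vartheta\in(0,1)$ such that

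$$\sup_S|g|\le C\Big(\sup_{\mathcal E}|g|\Big)^{\vartheta}\Big(\sup_{S'}|g|\Big)^{1-\vartheta}\tag{14}$$

for all holomorphic $g$ and all $\mathcal E\subset B$ of measure at least $\varepsilon$. The passage from $\mathcal E$ to a real ball is the estimate of Vessella (1999). The passage from there to $S$ is the two-constants theorem, applied along a chain of balls.

Call a sequence of holomorphic functions $g_k$ on $\Omega$ *factorial* if both of the following hold:

- On each compact set, $|g_k|\le C^k(2k)!$ for some $C$ and all $k\geq1$.
- On some compact set, $\max|g_k|\ge c^k(2k)!$ for some $c>0$ and all large $k$.

Applying (14) to sublevel sets gives the following.

**Lemma 4.** *If $(g_k)$ is factorial, then for every closed real ball $B\subset\Omega$ and $\varepsilon>0$, there is $c>0$ such that $\{x\in B:|g_k(x)|<c^k(2k)!\}$ has measure less than $\varepsilon$ for all large $k$.*

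*Proof of Theorem 1.* Taking the bracket of (5) with $\theta^mp^2/2$ gives

$$(D_k)_m=k(m-2)\,m^{2k}c_k .\tag{15}$$

By Theorem 3, Lemma 3 and Property 2, the sequence $D_k[K]$ is factorial on $\Omega_A\times\mathbb C^d$. By Lemma 4, its maximum on a real ball is at least $c^k(2k)!$ for large $k$. The second claim of Lemma 3 gives

$$|D_k[K](\theta,p)|\le\max_{|w|=1}|D_k[H](\theta,wp)| .$$

Hence $D_k[H]$ is factorial on $\Omega_0\times\mathbb C^d$, where $\Omega_0$ is a connected complex neighbourhood of $\mathbb R^d$ over which $H$ is holomorphic. Lemma 4 now proves (i).

The sequence $H_k(z)-H_k(z')$ is also factorial. The upper bound follows by integrating $\nabla H_k$. For the lower bound, Cauchy's estimate bounds $D_k$ on a compact set by a fixed multiple of the oscillation of $H_k$ on a larger one.

By Lemma 4, on any real ball of pairs, the set where $|H_k(z)-H_k(z')|\ge c^k(2k)!$ for infinitely many $k$ omits measure at most $\varepsilon$. Letting $\varepsilon\to0$ proves the bounds in (ii). For such pairs and $h\neq0$, the terms $h^{2k}(H_k(z)-H_k(z'))$ are unbounded, and so are their partial sums. ∎

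## C Proof of Theorem 2

The upper bound follows from $r_k(h)\le\sup_B|E_k|$ and Property 3. For the lower bound, let $B'$ be the ball concentric with $B$ of half the radius. We show that, for all small $h\notin\mathcal N$ and every $k\ge1$,

$$|E_k(\cdot,h)|\ge e^{-C/h}\quad\text{on a subset of }B'\text{ of measure at least }|B'|/4 .\tag{16}$$

This suffices. For small $h$, the map $\Phi_h$ followed by a momentum flip is a volume-preserving involution that sends $B'$ into $B$. It reverses the sign of $E_k$, because $\mathcal H^{[2k]}$ is even in $p$. So (16) gives $E_k\ge e^{-C/h}$ on a subset of $B$ of measure at least $|B'|/8$, and the theorem follows after increasing $C$.

**Bounded orders.** Fix $k$, and let $j\ge k$ be the least index with $c_j\ne0$. For the model, the coefficient of $h^{2j+1}$ in $E_k$ is $-D_j$, which is non-zero by (15). This coefficient is a contraction. By Lemma 3 and analytic continuation, it does not vanish identically for $H$ either.

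Thus $E_k=h^\ell\big(e(z)+\mathcal O(h)\big)$ for some $\ell$ and some non-zero analytic function $e$. This gives (16) for all small $h$ and any fixed finite set of orders.

**Large orders.** By Theorem 1(i), for $k\ge k_0$ there is a set $S_k\subset B'$ with $|S_k|\ge|B'|/2$ on which $|D_k|\ge c^k(2k)!$.

For $z\in B'$, the function $E_k(z,\cdot)$ is holomorphic on a disc that is independent of $z$ and $k$. By Property 2, it is bounded there by $C^k(2k)!$. Rescaling $h$ changes only the constants, so we take this to be the unit disc. By (2) and the Schwarz lemma, for $z\in S_k$ the function

$$g(h)=\frac{E_k(z,h)}{h^{2k+1}C^k(2k)!}$$

satisfies $|g|\le1$ and $|g(0)|\ge e^{-Mk}$, with $M$ independent of $z$ and $k$.

Let $t\le1/4$ be a power of two with $\log(1/t)\ge2M\nu$. Let $b$ be the Blaschke product over the $N$ zeros of $g$ in $|h|<\sqrt t$. Since $|g(0)|\le|b(0)|\le t^{N/2}$,

$$N\le\frac{2Mk}{\log(1/t)}\le k .$$

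The quotient $g/b$ is bounded by $1$ and has no zeros in $|h|<\sqrt t$. Harnack's inequality therefore gives $|g/b|\ge e^{-3Mk}$ for $|h|\le t$.

Put $\rho=(t/k)^\nu$. Call $h\in(t/2,t]$ *bad for $(z,k)$* if it lies within $2\rho$ of one of these $N$ zeros. The bad set has measure at most $4k\rho$. For any other $h$ in this interval, the identity $\log(k/t)=\log(kt)+2\log(1/t)$ gives

$$|b(h)|\ge\rho^N\ge e^{-4M\nu k}\max\{1,kt\}^{-k}.$$

Write $x=kh$ and use $(2k)!\ge(2k/e)^{2k}$. For a constant $c'>0$ independent of $z$, $k$ and $t$,

$$|E_k(z,h)|\ge h\,\big(c'\min\{x,x^2\}\big)^{x/h}\ge e^{-C'/h},$$

because $x\log(c'\min\{x,x^2\})$ is bounded below on $(0,\infty)$.

Finally, let $\mathcal N_{t,k}$ be the set of $h\in(t/2,t]$ that are bad for more than half of $S_k$. By Fubini's theorem, $|\mathcal N_{t,k}|\le8k^{1-\nu}t^\nu$. Let $\mathcal N$ be the union of these sets over $k\ge k_0$ and all admissible $t$. Since $\nu\ge3$, summing gives $|\mathcal N\cap(0,h)|\le Ch^\nu$. For small $h\notin\mathcal N$, (16) holds for every $k$. ∎
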